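\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{\bf Optimal Rates for Distributed SGD with Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic optimization in which stateless devices upload $Q$ linear
measurements of their $d$-dimensional gradients and a server receives a noisy
average. Tang, Ramanathan, Zhang and Li obtained an $O(1/\sqrt T)$ rate in this
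model provided that an internal error-feedback vector stays sparse, which it
does not do in their experiments. We remove this hypothesis by refreshing the
sensing matrix and decoding without bias. Let the stochastic gradients have
variance $G^2$ and $\ell_1/\ell_2$ sparsity $s$, and let the channel noise have
power $\sigma^2$. On both nonconvex and convex problems, our method has the
leading error term of uncompressed SGD with variance of order
$G^2(1+s\log(ed/s)/Q)+\sigma^2d/Q$. For convex problems and large $T$ we prove
a matching lower bound, including the logarithm, for all adaptive choices of
sensing matrices and all server algorithms. We also show that no method with a
single frozen matrix converges on this class. One stored matrix and $O(\log d)$
broadcast bits per round do suffice, at the cost of logarithmic factors.
\end{abstract}

\section{Introduction}

When a large model is trained on data held by edge devices, the uplink is
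usually the scarce resource. Linear compression suits this setting. Linear
messages can be averaged by the network, or by the wireless medium itself, and
a device that sends them need not remember anything between rounds. We ask how
many linear measurements per round are needed when the averaged stochastic
gradient is approximately sparse.

Earlier methods of this kind fall into two groups. The first group draws a new
sketch in every round and decodes it linearly. The result is unbiased, but its
second moment is inflated by a factor of order $d/Q$, however sparse the
gradient is~\cite{song}. Sharper analyses of these methods use conditions on
the spectrum of the Hessian~\cite{shrivastava}.

The second group decodes by sparse recovery, which exploits sparsity but creates
bias. The standard remedy is error feedback~\cite{stich,karimireddy}.
Sketched-SGD~\cite{ivkin} stores the error on the devices and uses a second
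exchange in each round. FetchSGD~\cite{rothchild} stores it at the server, and
its guarantees assume heavy coordinates along the trajectory. A wireless method
based on count sketch is analyzed in~\cite{gattani} under power-law decay of the
gradient entries.

The closest work is that of Tang, Ramanathan, Zhang and Li~\cite{tang}, who
combine one restricted isometry matrix with error feedback at the server. Their
main theorem gives the rate $O(1/\sqrt T)$ if the error-corrected gradient
$p(t)$ is sparse in every round. They point out that this hypothesis is hard to
verify and that $p(t)$ becomes dense in their experiments. They leave open
whether sparsity of the stochastic gradient itself is enough.

\vspace{8pt}
\noindent\textbf{Our Contributions.}
We show that it is enough if the sensing matrix may change between rounds, and
that otherwise it is not. The rate is governed by
\begin{equation}\label{eq:Vstar}
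V_\ast^2\coloneqq G^2\Big(1+\frac{s\log(ed/s)}{Q}\Big)+\frac dQ\,\sigma^2,
\end{equation}
where $s\in[1,d]$ is a sparsity parameter of the stochastic gradient oracle.
\begin{enumerate}
\item Theorem~\ref{thm:upper} gives the rate $O(V_\ast/\sqrt T)$ for nonconvex
and convex objectives, with no condition on an internal variable. It covers all
$Q$ down to order $\log(ed/s)$, including the range in which the gradient cannot
be recovered from one round. The factor $d/Q$ that linear decoding puts on $G^2$
becomes $1+s\log(ed/s)/Q$.
\item Theorem~\ref{thm:lower}(a) shows that this rate is minimax optimal for
convex problems and large $T$, up to a universal constant. In particular, on a
noiseless channel $\Theta(s\log(ed/s))$ measurements are necessary and
sufficient to match uncompressed SGD.
\item Theorem~\ref{thm:lower}(b) shows that every method with a frozen matrix
has an error floor. Little refreshing is needed, however: Theorem~\ref{thm:upper}
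also holds, with $\log^3(ed)$ in place of $\log(ed/s)$, for a scheme that stores
one matrix and broadcasts a seed of $3\lceil\log_2d\rceil+1$ bits per round.
\end{enumerate}
We also show that the theorem of~\cite{tang} is incorrect as stated when
$\sigma>0$. This explains why our channel term differs from theirs.

Several ideas in the proofs come from elsewhere. Sampling coordinates in
proportion to their size is a known unbiased compressor~\cite{wangni}, but it is
nonlinear and acts on local gradients. Precision sampling imitates it with a
linear sketch~\cite{andoni,jayaram,cohen}, and~\cite{cohen} names gradient
compression as an application. Those one-pass estimates are approximate, and
those works do not treat channel noise. Our first scheme starts from their
random rescaling and adds a stopping rule that makes the estimate exactly
unbiased with the optimal variance. Our second scheme adapts nested
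subsampling~\cite{indyk} and the recursive estimator of~\cite{braverman} to
vectors. Debiasing as an alternative to error feedback appears
in~\cite{horvath,zukerman} for nonlinear compression on the devices.

Lower bounds for optimization under information constraints are given
in~\cite{acharya,jha}. Our use of sparse Bernoulli vectors and Fisher
information follows Barnes et al.~\cite{barnes}, who found the factor
$s\log(d/s)$ for messages with finitely many bits. A real measurement has no
bit budget. We impose one through a self-similar gradient noise, in the spirit
of the geometric superposition of Do~Ba et al.~\cite{doba}.

\vspace{8pt}
\noindent\textbf{Notations:}
Logarithms are natural unless a base is shown, and $C$ is a universal constant
that may change from line to line. The standard basis vectors are
$\mathbf e_i$. We write $x_S$ for the subvector of $x$ indexed by $S$, and
$\iota_S$ for the map that returns such a subvector to $\R^d$ by inserting
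zeros. The vector $x^{[K]}$ retains only the $K$ largest entries of $x$ in
absolute value, and $\spr(x)=\|x\|_1^2/(d\|x\|_2^2)$.

\section{Problem Setup}\label{sec:setup}

We use the model of~\cite{tang}, except that the sensing matrix may depend on
the round. A server and $n$ devices minimize $f=\frac1n\sum_if_i$ over $\R^d$.
Device $i$ can sample an unbiased estimate $\mathsf g_i(x)$ of $\nabla f_i(x)$,
and we put $\mathsf g=\frac1n\sum_i\mathsf g_i$.

In round $t$ the server selects a point $x(t)$ and a matrix
$\Phi(t)\in\R^{Q\times d}$, where $1\le Q\le d$. Each device draws a fresh sample
$g_i(t)$ of $\mathsf g_i(x(t))$ and transmits $\Phi(t)g_i(t)$. The server observes
\begin{equation}\label{eq:obs}
\tilde y(t)=\Phi(t)g(t)+w(t),\qquad g(t)\coloneqq\frac1n\sum\nolimits_ig_i(t),
\end{equation}
where $w(t)$ is channel noise. To prevent the noise from being scaled away, we
require
\begin{equation}\label{eq:power}
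\E\|\Phi(t)\|_F^2\le d.
\end{equation}
The matrices of~\cite{tang} satisfy this with equality.

A \emph{method} is any measurable rule that selects $x(t)$ and $\Phi(t)$, subject
to~\eqref{eq:power}, from its own randomness and the earlier observations. After
$T$ rounds it returns a point $x_{\rm out}$.

\section{Algorithm}

Algorithm~\ref{alg:main} has two ingredients.
\begin{enumerate}
\item \emph{A refreshed sensing matrix.} A random seed $\xi$, known to all
parties, determines a matrix $\Phi_\xi$. Each round uses a new seed.
\item \emph{An unbiased nonlinear decoder $\mathcal D_\xi$.} Nonlinearity lets
the decoder profit from sparsity. Since it has no bias, no error has to be
carried from one round to the next.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input}: scheme $(\Phi_\xi,\mathcal D_\xi)$, step size $\eta$, horizon $T$, point $x(1)$\;
\For{$t=1,\ldots,T$}{
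The devices obtain $x(t)$ and a fresh independent seed $\xi(t)$\;
Device $i$ transmits $\Phi_{\xi(t)}g_i(t)$, for $i=1,\dots,n$\;
The server observes~\eqref{eq:obs} and decodes $\hat g(t)=\mathcal D_{\xi(t)}(\tilde y(t))$\;
The server sets $x(t+1)=x(t)-\eta\hat g(t)$\;
}
\caption{SGD with Unbiased Compressed Sensing}\label{alg:main}
\end{algorithm}

\subsection{Preliminaries on Sparse Recovery}

A matrix $A$ has the $(K,\delta)$-restricted isometry property (RIP) if
$\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ whenever $\|x\|_0\le K$. Let
$\mathcal A(y;A)$ be the $K$-sparse output of Fast Iterative Hard Thresholding
(FIHT). The following facts are needed only for our second scheme and for the
comparison with~\cite{tang}.

\begin{proposition}\label{prop:cs}
There are universal positive constants $\delta_0,c_0,C_{\rm s},C_{\rm n}$ with
the following properties.
\begin{enumerate}
\item[(a)] {\rm(\cite[Corollary~I.3]{wei}, in the form of~\cite[Lemma~2]{tang})}
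If $A$ has the $(4K,\delta_0)$-RIP, then for all $x$ and $w$,
\begin{equation}\label{eq:fiht}
\|\mathcal A(Ax+w;A)-x\|_2\le(C_{\rm s}+1)\|x-x^{[K]}\|_2
+\frac{C_{\rm s}}{\sqrt K}\|x-x^{[K]}\|_1+C_{\rm n}\|w\|_2 .
\end{equation}
\item[(b)] {\rm(\cite{baraniuk})} If $Q'\le d$ and $1\le K\le c_0Q'/\log(ed)$,
then some $Q'\times d$ matrix with entries $\pm1/\sqrt{Q'}$ has the
$(4K,\delta_0)$-RIP.
\end{enumerate}
\end{proposition}

Any decoder that obeys~\eqref{eq:fiht} can replace FIHT in our construction.

\subsection{Design of the Sensing Schemes}

Both schemes use at most $Q$ rows. Unused rows are zero and are ignored.

\vspace{6pt}
\noindent\textbf{Scheme I: optimal variance.}
This scheme uses randomness shared in advance and a parameter $s\in[1,d]$. Put
\[
m=\lceil d/s\rceil,\qquad q=\lceil40\log(em)\rceil,\qquad
J=\min\{j\in\mathbb Z_{\ge0}:2^j\ge m/q\}.
\]
Then $J<q$ and $m/q\le2^J\le41m/q$. A \emph{level} is a random
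$\ell\in\{0,\dots,J\}$ with $\Prob(\ell\ge j)=2^{-j}$ for $0\le j\le J$. Index
the entries of $\R^q$ from $0$, and define
\[
a(\ell)=(1,2,4,\dots,2^\ell,0,\dots,0)\in\R^q,\qquad
h(\ell)=(a(\ell),a(\ell),0)\in\R^{3q}.
\]
We call the three pieces of a vector in $\R^{3q}$ its \emph{test}, \emph{value}
and \emph{reference} pieces.

A \emph{block} $\Psi\in\R^{9q\times m}$ is a stack of three matrices
$\Psi^1,\Psi^2,\Psi^3$. Column $i$ of $\Psi^c$ is $O_i^ch(\ell_i^c)$, where
$O_i^c$ is a Haar-distributed orthogonal matrix and $\ell_i^c$ is a level, all
independent. Given $y=(y^1,y^2,y^3)$, the block decoder $\mathcal B$ estimates
coordinate $i$ as follows.
\begin{enumerate}
\item Among the three vectors $(O_i^c)^\top y^c$, keep the one whose reference
piece has the least $\ell_2$-norm, taking the smallest $c$ in a tie. Call this
norm $N$.
\item Scan $j=0,1,\dots,\ell_i^c$. Stop as soon as $j=J$ or test entry $j$
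exceeds $N$ in absolute value, and return value entry $j$.
\item If the scan ends without stopping, return $0$.
\end{enumerate}
The index at which an uninterrupted scan would stop does not depend on
$\ell_i^c$. If that index is $j$, the scan reaches it with probability $2^{-j}$
and then returns $2^jx_i$ plus symmetric noise. This is why there is no bias.

The full scheme uses $k=\lfloor Q/(9q)\rfloor$ blocks $(\Psi_b,\mathcal B_b)$ and
$k$ uniformly random $m$-element sets $S_b\subseteq\{1,\dots,d\}$, all
independent. With $\kappa^2=d/(12\cdot2^Jmk)$, it is
\[
\Phi_\xi x=\big(\kappa\Psi_bx_{S_b}\big)_{b=1}^k,\qquad
\mathcal D_\xi(y)=\frac d{mk}\sum_{b=1}^k\iota_{S_b}\mathcal B_b(y_b/\kappa).
\]

\vspace{6pt}
\noindent\textbf{Scheme II: one stored matrix and a short seed.}
Pad with zeros so that $d$ is a power of two. Index the coordinates by the field
$\mathbb F_d$, written as bit strings in a basis over $\mathbb F_2$. The seed
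consists of independent uniform elements
$\alpha\in\mathbb F_d\setminus\{0\}$, $\alpha'\in\mathbb F_d$,
$\chi\in\{0,1\}^{\log_2d}$ and $\chi'\in\{0,1\}$. It defines
\[
S_j=\{i:\text{the first $j$ bits of }\alpha i+\alpha'\text{ are }0\},\qquad
\Sigma=\operatorname{diag}\big((-1)^{\langle\chi,i\rangle+\chi'}\big)_i .
\]
Let $P_j$ be the coordinate projection onto $S_j$, and note that $|S_j|=2^{-j}d$.
For this scheme, $J$ is the least integer with $2^{-J}d\le Q/2$.

Fix once and for all a matrix $A$ from Proposition~\ref{prop:cs}(b), with
$Q'=\lfloor Q/(2J)\rfloor$ and $K=\lfloor c_0Q'/\log(ed)\rfloor$. With
$\kappa_j^2=2^{j-2-(J-j)/2}$, the measurements of $x$ are
\[
y_j=\kappa_jAP_j\Sigma x\quad(0\le j<J),\qquad y_J=\kappa_J(\Sigma x)_{S_J}.
\]
The decoder computes $\hat x^{(j)}=\Sigma P_j\mathcal A(y_j/\kappa_j;A)$ for $j<J$
and $\hat x^{(J)}=\Sigma\,\iota_{S_J}y_J/\kappa_J$, and returns
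\[
\mathcal D_\xi(y)=\hat x^{(0)}+\sum_{j=1}^J2^j\big(\hat x^{(j)}-P_j\hat x^{(j-1)}\big).
\]
This scheme does not need to know $s$.

\subsection{Theoretical Analysis}

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f^\ast\coloneqq\inf f>-\infty$.
\end{assumption}

\begin{assumption}\label{as:var}
For some $G>0$ and all $x$, $\E\|\mathsf g(x)-\nabla f(x)\|_2^2\le G^2$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $t$, $\E\|w(t)\|_2^2\le\sigma^2$. Given the earlier rounds, $x(t)$ and
$g(t)$, the noise $w(t)$ is independent of the randomness drawn in round $t$ to
form $\Phi(t)$.
\end{assumption}

\begin{assumption}\label{as:sparse}
For some $s\in[1,d]$, some $\beta\in\{0,1\}$ and all $x$,
\[
\E\|\mathsf g(x)-\beta\nabla f(x)\|_1^2\le s\big(G^2+\|\nabla f(x)\|_2^2\big).
\]
\end{assumption}

The channel noise may have nonzero mean and may be correlated over time.
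Assumption~\ref{as:sparse} holds with $\beta=0$ if $\spr(\mathsf g(x))\le s/d$.
With $\beta=1$ it constrains only the sampling error, so $\nabla f$ may be dense.
With $s=d$ it follows from Assumption~\ref{as:var}. The local gradients may be
dense in every case.

The analysis rests on the following reconstruction guarantee.

\begin{lemma}\label{lem:rec}
There is a universal constant $C_0$ for which the following holds. Let
$\Lambda=\log(ed/s)$ for Scheme~I and $\Lambda=\log^3(ed)$ for Scheme~II, and
suppose $C_0\Lambda\le Q\le d$. Then $\E[\Phi_\xi^\top\Phi_\xi]\preceq I$, so
\eqref{eq:power} holds. Moreover, for all deterministic $x=u+v\in\R^d$ and
$w\in\R^Q$, the estimate $\hat x=\mathcal D_\xi(\Phi_\xi x+w)$ satisfies
\[
\E\hat x=x,\qquad
\E\|\hat x-x\|_2^2\le\frac{C_0}Q\Big[\Lambda\big(\|u\|_1^2+s\|u\|_2^2\big)
+d\big(\|v\|_2^2+\|w\|_2^2\big)\Big].
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
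Let Assumptions~\ref{as:smooth}--\ref{as:sparse} hold. Run
Algorithm~\ref{alg:main} with either scheme, where $C_0\Lambda\le Q\le d$, and put
\[
\omega=\frac{2C_0s\Lambda}Q,\qquad M=1+\omega+\beta\,\frac{C_0d}Q,\qquad
V^2=(1+\omega)G^2+\frac{C_0d}Q\,\sigma^2 .
\]
Let $F=f(x(1))-f^\ast$. For every $T\ge1$ and $0<\eta\le1/(4LM)$,
\begin{equation}\label{eq:ncvx}
\frac1T\sum_{t=1}^T\E\|\nabla f(x(t))\|_2^2\le\frac{8F}{7\eta T}+\frac47\,\eta LV^2 .
\end{equation}
If $f$ is also convex and has a minimizer $x^\ast$ with $\|x(1)-x^\ast\|_2\le R$,
then $\bar x=\frac1T\sum_{t=1}^Tx(t)$ satisfies
\begin{equation}\label{eq:cvx}
\E f(\bar x)-f^\ast\le\frac{2R^2}{3\eta T}+\frac23\,\eta V^2 .
\end{equation}
\end{theorem}

Take $\eta$ to be the smaller of $1/(4LM)$ and $\sqrt{2F/(LV^2T)}$
in~\eqref{eq:ncvx}, and the smaller of $1/(4LM)$ and $R/(V\sqrt T)$
in~\eqref{eq:cvx}. The two bounds are then at most
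\begin{equation}\label{eq:tuned}
2V\sqrt{\frac{LF}T}+\frac{5MLF}T
\qquad\text{and}\qquad
\frac{2RV}{\sqrt T}+\frac{3MLR^2}T .
\end{equation}
For Scheme~I we have $V\le CV_\ast$, with $V_\ast$ as in~\eqref{eq:Vstar}. The next
result shows that no method does better.

\begin{theorem}\label{thm:lower}
Fix $L,R,G>0$, $\sigma\ge0$, $s\in[1,d]$, $T\ge1$ and a method in the sense of
Section~\ref{sec:setup}. Call an instance \emph{admissible} if $f$ is convex, $f$
has a minimizer of norm at most $R$, and
Assumptions~\ref{as:smooth}--\ref{as:sparse} hold for both values of $\beta$.
\begin{enumerate}
\item[(a)] For a universal constant $c_1>0$, some admissible instance has
\[
\E f(x_{\rm out})-f^\ast\ge c_1R\,\min\Big\{\frac{V_\ast}{\sqrt T},\ G\sqrt{\frac sd},\ LR\Big\}.
\]
\item[(b)] Suppose the method uses the same, possibly random, matrix in all
rounds. Then some admissible instance with $w(t)=0$ and $\spr(g(t))\le4/d$ for
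all $t$ has
\[
\E f(x_{\rm out})-f^\ast\ge\frac R2\Big(1-\frac Qd\Big)
\min\Big\{\frac G{12\sqrt d},\ LR\Big\}.
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:rec} is proved in Appendix~\ref{app:aux}, and the two theorems in
Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{remark}
Let $C_0\log(ed/s)\le Q\le d$. By~\eqref{eq:tuned} with $x(1)=0$ and
Theorem~\ref{thm:lower}(a), the minimax error for convex problems is
$\Theta(RV_\ast/\sqrt T)$, with universal constants, whenever
\[
T\ge\max\Big\{\frac{M^2L^2R^2}{V_\ast^2},\ \frac{dV_\ast^2}{sG^2},\ \frac{V_\ast^2}{L^2R^2}\Big\}.
\]
The lower bound concerns the stateless model~\eqref{eq:obs}. It does not apply to
devices that store past gradients.
\end{remark}

\section{Comparison with Error Feedback}\label{sec:compare}

The algorithm of~\cite{tang} uses one RIP matrix $\Phi$ with
$\Phi\Phi^\top=(d/Q)I$. Starting from $\varepsilon(1)=0$, it iterates
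\begin{align*}
z(t)&=\eta\tilde y(t)+\varepsilon(t),&\Delta(t)&=\mathcal A(z(t);\Phi),\\
x(t+1)&=x(t)-\Delta(t),&\varepsilon(t+1)&=z(t)-\Phi\Delta(t).
\end{align*}
Its analysis introduces $e(1)=0$, $p(t)=\eta g(t)+e(t)$ and
$e(t+1)=p(t)-\Delta(t)+\frac{\eta Q}d\Phi^\top w(t)$. It assumes that for some
$\gamma\in(0,1)$ and all $t$,
\begin{equation}\label{eq:old}
\spr(p(t))\le\frac{2\gamma K/d}{[1+C_{\rm s}(3-2K/d)]^2}.
\end{equation}
For $\eta=1/(L\sqrt T)$ and large $T$, \cite[Theorem~1]{tang} bounds the left sides
of~\eqref{eq:ncvx} and~\eqref{eq:cvx} by
\begin{equation}\label{eq:oldrate}
\frac{6LF+3G^2}{2\sqrt T}+O_\gamma\Big(\frac{G^2+\sigma^2}T\Big)
\qquad\text{and}\qquad
\frac{LR^2+G^2/L}{\sqrt T}+O_\gamma\Big(\frac{G^2+\sigma^2}{LT}\Big).
\end{equation}

\subsection{Hypotheses and Rates}

Suppose first that $\sigma=0$. Appendix~\ref{app:compare} shows
that~\eqref{eq:old} forces
\begin{equation}\label{eq:implied}
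\sum_{t=1}^T\|g(t)\|_1^2\le256K\sum_{t=1}^T\|g(t)\|_2^2 .
\end{equation}
After taking expectations, this gives Assumption~\ref{as:sparse} with $\beta=0$
and $s=\min\{256K,d\}$, averaged along the iterates. The averaged form is all that
the proof of Theorem~\ref{thm:upper} uses. In this sense our sparsity hypothesis
is weaker, with the caveat that the two algorithms visit different points.

Now take $\beta=0$, $Q\ge4C_0s\log(ed/s)$ and the same step size
$\eta=1/(L\sqrt T)$. For every $T\ge36$, Scheme~I gives the bounds
\[
\frac{8LF+6G^2}{7\sqrt T}\qquad\text{and}\qquad\frac{\frac23LR^2+G^2/L}{\sqrt T}.
\]
Both lie below the leading terms of~\eqref{eq:oldrate}. For $s=O(K)$ they need
$O(K\log(ed/K))$ measurements, against order $K\log^2K\log d$ for the matrices
proposed in~\cite{tang}.

When $\sigma>0$, the bounds~\eqref{eq:oldrate} can fail even though~\eqref{eq:old}
holds. Their proof omits the term $\frac{\eta Q}d\Phi^\top w(t)$ from the
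recursion for $x(t)-e(t)$, and Appendix~\ref{app:compare} gives a counterexample.
Some restriction on the noise beyond a moment bound is unavoidable, because
$w(t)=-\Phi(t)\nabla f(x(t))$ erases every small gradient.
Assumption~\ref{as:noise} is such a restriction, and under it our term
$\sigma^2d/Q$ is optimal by Theorem~\ref{thm:lower}(a).

\subsection{The Synthetic Test Case}

In the synthetic experiment of~\cite{tang}, $\spr(p(t))$ settles near $0.5$.
Assumption~\ref{as:sparse} can be checked there before any run. The experiment
has $d=16384$ and $n=20$. Coordinate $j$ of a device's sampling error is
$12.5A_{jj}U+50BU'$, where $A_{jj}=e^{-j/300}+0.001$, the variables $U,U'$ are
standard normal, and $B$ is Bernoulli with mean $0.0015$. With independent
coordinates and devices, the variance of $\mathsf g$ is $G^2\approx4245$, and
\[
\E\|\mathsf g-\nabla f\|_1\le\sqrt{2/\pi}\,
\Big(\frac{12.5}{\sqrt{20}}\sum\nolimits_jA_{jj}+50\cdot0.0015\,d\Big)<1690 .
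\]
Since $\Var\|\mathsf g-\nabla f\|_1\le G^2$, the assumption holds with $\beta=1$
and $s=700$. This illustrates the hypothesis only. We have not optimized $C_0$,
and we report no experiments.

\section{Conclusion}

Refreshing the sensing matrix makes unbiased sparse decoding possible, and this
replaces a condition on the error-feedback trajectory by a condition on the
oracle. For convex problems, the resulting leading term is optimal in the
sparsity, the dimension, the number of measurements and the channel noise.

We have not proved that the nonconvex rate or the $1/T$ terms are optimal. It
also remains open whether the variance of Scheme~I can be attained with a seed as
short as that of Scheme~II.

\appendix

\section{Auxiliary Results}\label{app:aux}

We first analyze one block of Scheme~I and then prove Lemma~\ref{lem:rec}.

\begin{lemma}\label{lem:block}
A block satisfies $\E[\Psi^\top\Psi]\preceq12\cdot2^JI$. For deterministic
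$x=u+v\in\R^m$ and $w\in\R^{9q}$, the estimate $\hat x=\mathcal B(\Psi x+w)$
satisfies
\[
\E\hat x=x,\qquad\E\|\hat x\|_2^2\le CB^2,\quad\text{where }
B^2\coloneqq\|u\|_1^2+2^J\|v\|_2^2+\|w\|_2^2 .
\]
\end{lemma}

\begin{proof}
The columns of $\Psi^c$ are independent and centered, and
$\E\|h(\ell)\|_2^2=2\sum_{j\le J}2^j\le4\cdot2^J$. This proves the first claim.
Now fix $i$, and define the interference
\[
z^c=w^c+\sum_{i'\ne i}x_{i'}O_{i'}^ch(\ell_{i'}^c),\qquad r=\min_c\|z^c\|_2 .
\]

\emph{Step 1: $\E r^2\le CB^2$.}
Let $W^c=\|\sum_{i'\ne i}u_{i'}O_{i'}^ch(\ell_{i'}^c)\|_2$. For every $\tau>0$,
\[
\Prob(2^\ell>\tau)\le\frac1\tau,\qquad
\E\big[\|h(\ell)\|_2^2\,\mathbf 1\{2^\ell\le\tau\}\big]
\le\frac83\sum_{j\ge0:\,2^j\le\tau}2^j\le\frac{16\tau}3 .
\]
Given $\lambda>0$, apply a union bound to the events
$2^{\ell_{i'}^c}|u_{i'}|>\lambda$. Apply Chebyshev's inequality to the sum with
these terms removed, whose summands are still independent and centered. This gives
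\[
\Prob(W^c>\lambda)\le\frac{\|u\|_1}\lambda+\frac{16\|u\|_1}{3\lambda}
\le\frac{7\|u\|_1}\lambda .
\]
The three copies are independent, so
$\Prob(\min_cW^c>\lambda)\le(7\|u\|_1/\lambda)^3$. Integration yields
$\E\min_c(W^c)^2\le147\|u\|_1^2$. The contribution of $v$ to each $z^c$ has second
moment at most $4\cdot2^J\|v\|_2^2$. The claim follows from the triangle
inequality, applied to the copy that minimizes $W^c$.

\emph{Step 2: the law of the noise.}
Write $(O_i^c)^\top z^c=\|z^c\|_2\,\vartheta^c$, taking
$\vartheta^c=(O_i^c)^\top\mathbf e_1$ if $z^c=0$. By Haar invariance the
$\vartheta^c$ are independent uniform unit vectors. They are also independent of
all the $z^c$ and $\ell_i^c$. Let $X^c$ and $Y^c$ be the test and value pieces of
$\vartheta^c$, each divided by the norm of its reference piece. Let $N^c$ be the
norm of the reference piece of $\|z^c\|_2\vartheta^c$. Then $(O_i^c)^\top y^c$ has
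\[
\text{test piece }x_ia(\ell_i^c)+N^cX^c,\qquad
\text{value piece }x_ia(\ell_i^c)+N^cY^c,\qquad
\text{reference norm }N^c .
\]
In particular, $N=\min_cN^c\le r$.

The pair $(X^c,Y^c)$ has the law of $(U,U')/\|U''\|_2$, where $U,U',U''$ are
independent standard Gaussian vectors in $\R^q$. Since $q\ge40$,
\begin{gather*}
\E(Y_J^c)^2=\frac1{q-2},\qquad
\E\|X^c\|_2^4=\E\|Y^c\|_2^4=\frac{q(q+2)}{(q-2)(q-4)}\le2,\\
\Prob(|X_j^c|>1/2)\le2\,\E e^{-\|U''\|_2^2/8}=2(5/4)^{-q/2}\le2e^{-q/10}.
\end{gather*}
Put $\bar X=\max_c\|X^c\|_\infty$ and $\bar Y=\max_c\|Y^c\|_\infty$. Both have
fourth moment at most $6$, and
$\Prob(\bar X>1/2)\le6qe^{-q/10}\le Ce^{-q/20}\le Cm^{-2}$. The Cauchy--Schwarz
inequality and $2^{-J}\le q/m$ now give
\begin{equation}\label{eq:Xi}
\E\,\Xi\le\frac Cm,\qquad\text{where }
\Xi\coloneqq2^{-J}\sum_c(Y_J^c)^2+\bar Y^2\,\mathbf 1\{\bar X>1/2\}.
\end{equation}

\emph{Step 3: unbiasedness.}
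Let $c^\ast$ be the selected copy, and write $X=X^{c^\ast}$ and $Y=Y^{c^\ast}$.
Let $j^\ast$ be the least $j<J$ with $|2^jx_i+NX_j|>N$, or $J$ if there is none.
The quantities $c^\ast,N,X,Y,j^\ast$ are functions of $(z^c,\vartheta^c)_c$, so
they are independent of $(\ell_i^c)_c$. By the definition of the scan,
\[
\hat x_i=\mathbf 1\{\ell_i^{c^\ast}\ge j^\ast\}\,\big(2^{j^\ast}x_i+NY_{j^\ast}\big).
\]
Given $(z^c,\vartheta^c)_c$, the indicator has mean $2^{-j^\ast}$. Negating the
value pieces of all the $\vartheta^c$ preserves the joint law, fixes
$c^\ast,N,j^\ast$, and negates $Y$. The variable $NY_{j^\ast}$ is bounded, so the
terms that are odd in $Y$ have mean zero. With $\Theta\coloneqq2^{j^\ast}x_i^2$,
we obtain
\[
\E\hat x_i=x_i,\qquad
\E\hat x_i^2=\E\big[\Theta+2^{-j^\ast}N^2Y_{j^\ast}^2\big].
\]

\emph{Step 4: the second moment.}
If $|u_i|\le|v_i|$, then $\Theta\le4\cdot2^Jv_i^2$. Otherwise $|x_i|\le2|u_i|$. In
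that case either $j^\ast=0$, or the test at $j^\ast-1$ failed and so
$2^{j^\ast-1}|x_i|\le N(1+\bar X)$. Hence in all cases
\[
\Theta\le4u_i^2+4|u_i|\,r(1+\bar X)+4\cdot2^Jv_i^2 .
\]
If $j^\ast<J$ and $\bar X\le1/2$, the successful test gives
$N\le2^{j^\ast+1}|x_i|$. The cases $j^\ast=J$ and $\bar X>1/2$ are covered by the
two terms of $\Xi$. Therefore
\[
2^{-j^\ast}N^2Y_{j^\ast}^2\le4\bar Y^2\Theta+r^2\,\Xi .
\]
The variable $r$ is independent of $(\bar X,\bar Y,\Xi)$. Step~1, the
fourth-moment bounds and~\eqref{eq:Xi} thus give
\[
\E\hat x_i^2\le C\big(u_i^2+|u_i|B+2^Jv_i^2+B^2/m\big).
\]
Sum over $i$ and use $\|u\|_2\le\|u\|_1\le B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec} for Scheme I]
We have $d/m\le s$ and $q\le82\Lambda$. For large $C_0$ it follows that $k\ge1$
and $k\ge Q/(18q)$. By Lemma~\ref{lem:block},
$\E[\Phi_\xi^\top\Phi_\xi]\preceq k\kappa^2\cdot12\cdot2^J(m/d)I=I$.

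Apply Lemma~\ref{lem:block} conditionally on $S_b$. The $k$ vectors
$(d/m)\iota_{S_b}\mathcal B_b(y_b/\kappa)$ are independent and each has mean $x$.
Also,
\[
\E\|u_{S_b}\|_1^2\le\frac md\|u\|_2^2+\frac{m^2}{d^2}\|u\|_1^2,\qquad
\E\|v_{S_b}\|_2^2=\frac md\|v\|_2^2 .
\]
Bounding each variance by the second moment, we get
\begin{align*}
\E\|\hat x-x\|_2^2
&\le\frac{Cd^2}{m^2k^2}\sum_{b=1}^k
\Big(\E\|u_{S_b}\|_1^2+2^J\E\|v_{S_b}\|_2^2+\frac{\|w_b\|_2^2}{\kappa^2}\Big)\\
&\le\frac Ck\big(\|u\|_1^2+s\|u\|_2^2\big)
+\frac{C\,2^Jd}{mk}\big(\|v\|_2^2+\|w\|_2^2\big).
\end{align*}
Finally, $1/k\le C\Lambda/Q$ and $2^J/(mk)\le41/(qk)\le C/Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec} for Scheme II]
Padding at most doubles $d$, which affects only the constant. We have
$1\le J\le\log_2d$ and $2^J<4d/Q$. For large $C_0$ we also have $K\ge1$ and
$1/K\le CJ\log(ed)/Q$.

For $i\ne i'$, the pair $(\alpha i+\alpha',\alpha i'+\alpha')$ is uniform over
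pairs of distinct elements. Thus $\Prob(i\in S_j)=2^{-j}$ and
$\Prob(i,i'\in S_j)\le4^{-j}$. The signs in $\Sigma$ are centered, pairwise
uncorrelated and independent of the sets, and $A$ has unit columns. Hence
$\E\|AP_j\Sigma x\|_2^2=2^{-j}\|x\|_2^2$ for every $x$, and
\[
\E\|\Phi_\xi x\|_2^2=\frac14\sum_{j=0}^J2^{-(J-j)/2}\|x\|_2^2\le\|x\|_2^2 .
\]

Let $r_j=\hat x^{(j)}-P_jx$, which is supported on $S_j$. Rearranging the decoder
gives
\[
\hat x-x=\sum_{j=0}^{J-1}2^j(I-2P_{j+1})r_j+2^Jr_J .
\]
Let $\mathcal G_j$ be generated by $\alpha,\chi,\chi'$ and the first $j$ bits of
$\alpha'$. Then $r_j$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, each
$i\in S_j$ lies in $S_{j+1}$ with probability $1/2$. The terms with $j<J$ are
therefore martingale differences, with norms $2^j\|r_j\|_2$. The vector
$r_J=\Sigma\,\iota_{S_J}w_J/\kappa_J$ has mean zero by averaging over $\chi'$.
Consequently
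\[
\E\hat x=x,\qquad\E\|\hat x-x\|_2^2\le2\sum_{j=0}^J4^j\,\E\|r_j\|_2^2 .
\]

For any vector $z$, the entries of $z-z^{[K]}$ are at most $\|z-z^{[1]}\|_1/K$ in
absolute value. It follows that
\[
\max\big\{K\|z-z^{[K]}\|_2^2,\ \|z-z^{[K]}\|_1^2\big\}
\le\|z-z^{[1]}\|_1^2\le\sum_{i\ne i'}|z_i||z_{i'}| .
\]
For $j<J$, apply~\eqref{eq:fiht} with signal $P_j\Sigma u$ and noise
$AP_j\Sigma v+w_j/\kappa_j$, and add $\|P_jv\|_2$ by the triangle inequality. This
gives
\[
\E\|r_j\|_2^2\le C\Big(\frac{4^{-j}\|u\|_1^2}K+2^{-j}\|v\|_2^2
+\frac{\|w_j\|_2^2}{\kappa_j^2}\Big),
\]
and the same bound holds for $j=J$ by the formula for $r_J$. Since
$4^j/\kappa_j^2\le4\cdot2^J$, we conclude that
\[
\E\|\hat x-x\|_2^2\le\frac{CJ}K\|u\|_1^2+C\,2^J\big(\|v\|_2^2+\|w\|_2^2\big).
\]
It remains to use $J/K\le C\log^3(ed)/Q$ and $2^J<4d/Q$.
\end{proof}

The next two lemmas serve the lower bound. The first says that, under
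self-similar noise, a real linear measurement carries at most one bit. We write
$\mathrm I$ for mutual information and $\mathrm h$ for differential entropy.

\begin{lemma}\label{lem:bit}
Let $\zeta^{(0)},\zeta^{(1)},\dots$ be i.i.d.\ random vectors in $\{0,1\}^d$, and
let $Z=\sum_{j\ge1}2^{-j}\zeta^{(j)}$. For every $\Phi\in\R^{Q\times d}$,
\[
\mathrm I\big(\zeta^{(0)};\Phi(\zeta^{(0)}+Z)\big)\le Q\log2 .
\]
\end{lemma}

\begin{proof}
Let $U$ be an independent standard Gaussian vector in $\R^Q$. For $k\ge0$, put
$Y_k=\sum_{j<k}2^{-j}\Phi\zeta^{(j)}+2^{-k}U$. For $k\ge1$ we can write
$Y_k=\Phi\zeta^{(0)}+\frac12Y'_{k-1}$, where $Y'_{k-1}$ has the law of $Y_{k-1}$
and is independent of $\zeta^{(0)}$. Hence
\[
\mathrm I(\zeta^{(0)};Y_k)=\mathrm h(Y_k)-\mathrm h(Y_{k-1})+Q\log2 .
\]
Each $\mathrm h(Y_k)$ is finite. These entropies are bounded above uniformly in
$k$, because the second moments of $Y_k$ are. Averaging over $k$ and telescoping
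shows that $\liminf_k\mathrm I(\zeta^{(0)};Y_k)\le Q\log2$. Finally,
$Y_k\to\Phi(\zeta^{(0)}+Z)$ almost surely, and mutual information is lower
semicontinuous under weak convergence of the joint law~\cite{posner}.
\end{proof}

\begin{lemma}\label{lem:explained}
Let $\rho=s/(4d)$, and form $Z$ as in Lemma~\ref{lem:bit} from vectors with
i.i.d.\ $\mathrm{Ber}(2\rho)$ entries. Let $\zeta$ be independent of $Z$, with
independent entries $\zeta_i\sim\mathrm{Ber}(\lambda_i)$, where
$\lambda_i\in[\rho/2,3\rho/2]$. For every $\Phi\in\R^{Q\times d}$, the vector
$Y=\Phi(\zeta+Z)$ satisfies
\[
\sum_{i=1}^d\Var\big(\E[\zeta_i\mid Y]\big)\le\min\Big\{s,\ \frac{6Q}{\log(ed/s)}\Big\}.
\]
\end{lemma}

\begin{proof}
The sum is at most $\sum_i\lambda_i\le s$. For the other bound, let $\mathcal S$
be a random set, independent of $(\zeta,Z)$, that contains each $i$ independently
with probability $(2\rho-\lambda_i)/(1-\lambda_i)\le1/2$. Form $\zeta^{(0)}$ from
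$\zeta$ by setting the entries in $\mathcal S$ to $1$. The entries of
$\zeta^{(0)}$ are i.i.d.\ $\mathrm{Ber}(2\rho)$. Put $Y^0=\Phi(\zeta^{(0)}+Z)$.
Lemma~\ref{lem:bit}, data processing and the chain rule give
\[
Q\log2\ge\mathrm I(\zeta,\mathcal S;Y^0)\ge\mathrm I(\zeta;Y^0\mid\mathcal S).
\]
Given $\mathcal S=S$, the difference $Y-Y^0$ is a function of $\zeta_S$, so it is
independent of $(\zeta_{S^c},Y^0)$. By data processing and the independence of the
entries of $\zeta$,
\[
\mathrm I(\zeta;Y^0\mid\mathcal S=S)\ge\mathrm I(\zeta_{S^c};Y)
\ge\sum_{i\notin S}\mathrm I(\zeta_i;Y).
\]
Averaging over $S$ yields $\sum_i\mathrm I(\zeta_i;Y)\le2Q\log2$.

The binary divergence $\mathrm{kl}(p\|\lambda)$ has second derivative at least
$1/p$ in $p$. Taylor's formula therefore gives, for $p\in[0,1]$,
\[
\mathrm{kl}(p\|\lambda)\ge(p-\lambda)^2\int_0^1\frac{1-\tau}{\lambda+\tau}\,d\tau
\ge\frac{(p-\lambda)^2}2\log\Big(1+\frac1{2\lambda}\Big).
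\]
Moreover, $1+1/(2\lambda_i)\ge1+4d/(3s)\ge\sqrt{ed/s}$. Thus
\[
\mathrm I(\zeta_i;Y)=\E\,\mathrm{kl}\big(\E[\zeta_i\mid Y]\,\big\|\,\lambda_i\big)
\ge\tfrac14\log(ed/s)\,\Var\big(\E[\zeta_i\mid Y]\big).
\]
Sum over $i$ and use $8\log2<6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\nabla_t=\nabla f(x(t))$. By Assumption~\ref{as:noise}, the seed $\xi(t)$
is independent of $(x(t),g(t),w(t))$. We may therefore apply Lemma~\ref{lem:rec}
conditionally on this triple, with $u=g(t)-\beta\nabla_t$ and $v=\beta\nabla_t$.
The conditional mean of $\hat g(t)$ is $g(t)$. By Assumption~\ref{as:var}, both
$\E\|g(t)\|_2^2$ and $\E\|u\|_2^2$ are at most $G^2+\E\|\nabla_t\|_2^2$. By
Assumption~\ref{as:sparse}, $\E\|u\|_1^2$ is at most $s$ times this quantity. Hence
$\E[\hat g(t)\mid x(t)]=\nabla_t$ and
\begin{equation}\label{eq:moment}
\E\|\hat g(t)\|_2^2=\E\|g(t)\|_2^2+\E\|\hat g(t)-g(t)\|_2^2
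\le M\,\E\|\nabla_t\|_2^2+V^2 .
\end{equation}
All second moments are finite by induction on $t$. Only the sum
of~\eqref{eq:moment} over $t$ matters below.

\vspace{5pt}
\noindent\textbf{Convex case:}
Convexity gives $\langle\nabla_t,x(t)-x^\ast\rangle\ge f(x(t))-f^\ast$, and
smoothness gives $\|\nabla_t\|_2^2\le2L(f(x(t))-f^\ast)$. Expanding the square and
using~\eqref{eq:moment},
\[
\E\|x(t+1)-x^\ast\|_2^2\le\E\|x(t)-x^\ast\|_2^2
-2\eta(1-\eta LM)\,\E[f(x(t))-f^\ast]+\eta^2V^2 .
\]
Here $2(1-\eta LM)\ge3/2$. Summing over $t$ and applying Jensen's inequality
proves~\eqref{eq:cvx}.

\vspace{5pt}
\noindent\textbf{Nonconvex case:}
Smoothness and~\eqref{eq:moment} give
\[
\E f(x(t+1))\le\E f(x(t))-\eta\Big(1-\frac{\eta LM}2\Big)\E\|\nabla_t\|_2^2
+\frac{\eta^2LV^2}2 .
\]
Here $1-\eta LM/2\ge7/8$. Summing over $t$ and using $f\ge f^\ast$
proves~\eqref{eq:ncvx}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

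It suffices to specify $f$ and $\mathsf g$, since device $1$ can hold $nf$ and
$n\mathsf g$ while the others hold zero.

\vspace{5pt}
\noindent\textbf{Reduction to estimation.}
Let $0<D\le LR$ and $\mu=D/R$. For $\|\theta\|_2\le D$, define
\[
f_\theta(x)=H(x)-\langle\theta,x\rangle,\qquad
H(x)=\max_{\|y\|_2\le D}\Big\{\langle y,x\rangle-\frac{\|y\|_2^2}{2\mu}\Big\}.
\]
The gradient $\nabla H(x)$ is the projection of $\mu x$ onto the ball of radius
$D$. So $f_\theta$ is convex and $\mu$-smooth with $\mu\le L$. It is minimized at
$\theta/\mu$, which has norm at most $R$, and $\|\nabla f_\theta\|_1\le2D\sqrt d$
everywhere. Put $\hat\theta=\nabla H(x_{\rm out})$. By $\mu$-smoothness,
\begin{equation}\label{eq:reduce}
f_\theta(x_{\rm out})-f_\theta^\ast\ge\frac{\|\nabla f_\theta(x_{\rm out})\|_2^2}{2\mu}
=\frac R{2D}\|\hat\theta-\theta\|_2^2 .
\end{equation}

For part (a), restrict $\theta$ to the cube $[-\delta,\delta]^d$ with
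$\delta=D/\sqrt d$. The \emph{transcript} consists of the method's randomness and
its $T$ observations. In both families below, it has a positive density
$p_\theta$ with respect to its law at $\theta=0$, and $p_\theta$ is smooth in
$\theta$. Let $\mathcal I(\theta)=\E_\theta\|\nabla_\theta\log p_\theta\|_2^2$. We
claim that
\begin{equation}\label{eq:vt}
\sup_\theta\mathcal I(\theta)\le\frac{d^2}{D^2}
\quad\Longrightarrow\quad
\E_\theta f_\theta(x_{\rm out})-f_\theta^\ast\ge\frac{DR}{36}\ \text{ for some }\theta .
\end{equation}
This is the van Trees argument~\cite{gill}. Draw $\theta$ from the density
$\varphi(\theta)=\prod_i\delta^{-1}\cos^2(\pi\theta_i/(2\delta))$. It vanishes on
the boundary of the cube and has $\E\|\nabla\log\varphi\|_2^2=\pi^2d^2/D^2$.
Integrate by parts in $\theta$ for each transcript, and then use Cauchy--Schwarz:
\[
d=\E\big\langle\hat\theta-\theta,\nabla_\theta\log(\varphi p_\theta)\big\rangle
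\le\big(\E\|\hat\theta-\theta\|_2^2\big)^{1/2}\,\frac{(1+\pi)d}D .
\]
Since $(1+\pi)^2<18$, inequality~\eqref{eq:reduce} gives~\eqref{eq:vt}.

The rule that selects $x(t)$ and $\Phi(t)$ does not involve $\theta$. So
$\nabla_\theta\log p_\theta$ is the sum of the conditional scores of the $T$
observations. These are martingale differences, and their second moments add up
to $\mathcal I(\theta)$.

\vspace{5pt}
\noindent\textbf{Part (a), sampling noise.}
Put $\Gamma=1+s\log(ed/s)/Q$ and
\[
D=\min\Big\{2^{-8}G\sqrt{\Gamma/T},\ \tfrac1{32}G\sqrt{s/d},\ LR\Big\},\qquad
\rho=\frac s{4d},\qquad a=\frac G{4\sqrt s}.
\]
Then $\delta\le a\rho/2$, so $\lambda_i\coloneqq\rho+\theta_i/a$ lies in
$[\rho/2,3\rho/2]$. Take $w(t)=0$. With $\zeta$ and $Z$ as in
Lemma~\ref{lem:explained}, drawn afresh in each round, let
\[
\mathsf g(x)=\nabla H(x)-a(\zeta+Z-3\rho\mathbf 1),
\]
where $\mathbf 1$ is the all-ones vector. Since $\E Z_i=2\rho$, this oracle is
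unbiased for $\nabla f_\theta$. The coordinates of its error are independent. Each
has variance at most $a^2(3\rho/2+2\rho/3)\le3a^2\rho$ and mean absolute value at
most $a(2\lambda_i+4\rho)\le7a\rho$. Therefore
\[
\E\|\mathsf g-\nabla f_\theta\|_2^2\le\tfrac34a^2s\le G^2,\qquad
\E\|\mathsf g-\nabla f_\theta\|_1^2\le\big(\tfrac74as\big)^2+\tfrac34a^2s\le\tfrac14sG^2 .
\]
Also $\|\nabla f_\theta\|_1\le G\sqrt s/16$, so the instance is admissible.

Given the method's randomness and the past, observing $\tilde y(t)$ is equivalent
to observing $Y=\Phi(t)(\zeta+Z)$. The likelihood ratio of $Y$ against $\theta=0$ is
\[
\sum_{z\in\{0,1\}^d}\Prob_0(\zeta=z\mid Y)\,\frac{\Prob_\theta(\zeta=z)}{\Prob_0(\zeta=z)},
\]
a polynomial in $\theta$ that is positive on the cube. By Bayes' rule, entry $i$
of the conditional score is
$(\E_\theta[\zeta_i\mid Y]-\lambda_i)/(a\lambda_i(1-\lambda_i))$. We have
$\lambda_i(1-\lambda_i)\ge\rho/4$, and the bound in Lemma~\ref{lem:explained} is
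at most $12s/\Gamma$. Since $a\rho=G\sqrt s/(16d)$,
\[
\mathcal I(\theta)\le T\cdot\frac{16}{(a\rho)^2}\cdot\frac{12s}\Gamma
\le\frac{2^{16}Td^2}{\Gamma G^2}\le\frac{d^2}{D^2}.
\]
So~\eqref{eq:vt} applies.

\vspace{5pt}
\noindent\textbf{Part (a), channel noise.}
If $\sigma>0$, take instead
\[
D=\min\Big\{\sigma\sqrt{d/(QT)},\ \tfrac1{32}G\sqrt{s/d},\ LR\Big\}.
\]
Let $\mathsf g=\nabla f_\theta$, and let the $w(t)$ be independent with law
$\mathcal N(0,(\sigma^2/Q)I)$. This instance is admissible. The conditional score
in round $t$ is $-(Q/\sigma^2)\Phi(t)^\top w(t)$, whose second moment is
$(Q/\sigma^2)\E\|\Phi(t)\|_F^2$. By~\eqref{eq:power},
$\mathcal I(\theta)\le TQd/\sigma^2\le d^2/D^2$, so~\eqref{eq:vt} applies again.
Since $V_\ast^2=\Gamma G^2+\sigma^2d/Q$, the larger of the two values of $D$
proves~(a).

\vspace{5pt}
\noindent\textbf{Part (b).}
Take $D=\min\{G/(12\sqrt d),LR\}$, $w(t)=0$ and
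$\mathsf g=\nabla f_\theta\pm(G/2)\mathbf e_1$, with an independent fair sign. As
$\|\nabla f_\theta\|_1\le G/6$, we have $\|\mathsf g\|_1\le2G/3$ and
$\|\mathsf g\|_2\ge G/3$. Thus $\spr(\mathsf g)\le4/d$, and the instance is
admissible even for $s=1$.

Draw $\theta$ uniformly from the sphere of radius $D$. The matrix $\Phi$ is chosen
before any observation, so it is independent of $\theta$. Let $\theta^\perp$ be the
projection of $\theta$ onto $\ker\Phi$. The transcript is a function of
$\Phi\theta$, the signs and the method's randomness. Conditionally on these,
$\theta-\theta^\perp$ is determined and $\theta^\perp$ is symmetric. Hence
\[
\E\|\hat\theta-\theta\|_2^2\ge\E\|\theta^\perp\|_2^2\ge(1-Q/d)D^2,
\]
and~\eqref{eq:reduce} completes the proof.\qed

\section{Further Details on the Comparison}\label{app:compare}

\noindent\textbf{Proof of~\eqref{eq:implied}.}
Let $w(t)=0$. Condition~\eqref{eq:old} gives
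$\|p(t)\|_1\le\sqrt{2K}\|p(t)\|_2$. By~\cite[Lemma~3]{tang}, it also gives
$\|e(t+1)\|_2=\|p(t)-\Delta(t)\|_2\le\sqrt{\gamma/2}\,\|p(t)\|_2$.

For a sequence $z(t)$, write $|z|_r=(\sum_{t\le T}\|z(t)\|_r^2)^{1/2}$. From
$p(t)=\eta g(t)+e(t)$ we get $|p|_2\le\eta|g|_2/(1-2^{-1/2})$. Since $\Delta(t)$ is
$K$-sparse, $\|\Delta(t)\|_1\le\sqrt K(1+2^{-1/2})\|p(t)\|_2$. Finally,
$\eta g(t)=p(t)-p(t-1)+\Delta(t-1)$, with $p(0)=\Delta(0)=0$. Therefore
\[
|g|_1\le\frac{2\sqrt2+1+2^{-1/2}}{1-2^{-1/2}}\,\sqrt K\,|g|_2\le16\sqrt K\,|g|_2 .
\]

\vspace{5pt}
\noindent\textbf{A counterexample to~\eqref{eq:oldrate} when $\sigma>0$.}
Let $K\ge2$, and suppose that the right side of~\eqref{eq:old} exceeds $1/d$, the
least possible value of $\spr$. Take $f(x)=Lx_1^2/2$, $x(1)=0$ and
$\mathsf g(x)=(Lx_1+\nu)\mathbf e_1$. Here $\nu=\pm G$ with a fair sign if
$|Lx_1|\le G/2$, and $\nu=0$ otherwise. Then $g(t)$ is always $1$-sparse, with norm
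at least $G/2$.

Let $\Pi=(Q/d)\Phi^\top\Phi$, an orthogonal projection, and let
$u=\epsilon\,\Pi\mathbf e_1$ for some $\epsilon>0$. The RIP gives $u_1>0$. Use the
deterministic noise $w(t)=\Phi v(t)$, where $v(t)=d\,u_j\mathbf e_j$ and
$j\equiv t\pmod d$.

By~\eqref{eq:fiht}, FIHT recovers $2$-sparse vectors exactly. Induction on $t$
then gives
\[
\varepsilon(t)=0,\qquad\Delta(t)=\eta(g(t)+v(t)),\qquad
e(t)=-\eta(I-\Pi)\sum_{t'<t}v(t').
\]
A full period of $v$ sums to $du$, which $I-\Pi$ annihilates. Hence
$\|e(t)\|_1\le\eta d^{3/2}\epsilon$. For a small $\epsilon$ that does not depend on
$T$, condition~\eqref{eq:old} therefore holds in every round, and
$\|w(t)\|_2\le\sigma$.

The mean $b(t)=\E x_1(t)$ obeys $b(t+1)=(1-\eta L)b(t)-\eta v_1(t)$, so
$|b(t)|\le du_1/L$. Summing this recursion with $\eta=1/(L\sqrt T)$ shows that
$\frac LT\sum_{t\le T}b(t)\to-u_1$. By Jensen's inequality,
\[
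\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\|\nabla f(x(t))\|_2^2\ge u_1^2,\qquad
\liminf_{T\to\infty}\big(\E f(\bar x)-f^\ast\big)\ge\frac{u_1^2}{2L}.
\]
Both bounds in~\eqref{eq:oldrate} tend to zero, so both fail.

\end{document}
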